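\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\E}{{\rm E}}
\renewcommand{\P}{\mathbb P}
\newcommand{\M}{\mathcal M}
\newcommand{\V}{\mathbb V}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\op}{{\rm op}}

\begin{document}

\title{Functional Principal Component Analysis for Manifold-Indexed Data Observed along Tracks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The theory of functional principal component analysis on manifolds assumes independently scattered observation locations, although fields on curved domains are often recorded along curves. We determine what can be learned from such data. Suppose that each of $n$ subjects is measured $N$ times along $L$ random tracks in a compact $d$-dimensional Riemannian manifold. Under two derivatives, the minimax squared $L^2$ risk for the mean function, and for the leading eigenfunction when $L\ge2$, is of order
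\[
n^{-1}+(nN)^{-4/(d+4)}+(nL)^{-4/(d+1)}.
\]
It is attained without knowing the law of the tracks, and no choice of tracks improves it. Thus two densely sampled curves per subject give the rate of completely observed fields if and only if $d\le3$, whereas local averaging does so in no dimension $d\ge2$. With a single geodesic per subject, the rates depend on the geometry of the domain as well as its dimension. For long enough geodesics, they are parametric on every closed surface of nonpositive curvature. On the round sphere, even with entire great circles observed without error, the minimax risks for the covariance function and the leading eigenfunction are $n^{-3/4}$ and $n^{-7/8}$, up to logarithmic factors.
\end{abstract}

\section{Introduction}

Functional principal component analysis (FPCA) describes a population of random functions through its mean and the spectrum of its covariance. When the functions are measured discretely and with error, a basic question is how much of each must be seen for estimation to be as accurate as under complete observation. On an interval, the answer is the transition from sparse to dense sampling (Yao et al., 2005; Hall et al., 2006; Li and Hsing, 2010; Cai and Yuan, 2011; Zhang and Wang, 2016). Yan and Yao (2026) recently gave a minimax theory for it that includes eigenfunctions of diverging index. On curved domains, Caponera et al. (2022) obtained rates for the sphere $\mathbb S^2$. Im and Jeon (2026) treated every compact $d$-dimensional manifold and showed that kernel smoothing reaches the parametric rate once each of $n$ subjects has about $n^{d/4}$ measurements. Their locations are independent within subjects, and the manifold enters their rates only through $d$.

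In many applications, the locations lie on curves. Ships and satellites sample the globe along their paths. The firing rate of a neuron, as a function of head orientation in ${\rm SO}(3)$, is seen along the trajectory of the head (Angelaki et al., 2020). In cryo-electron microscopy, an image reveals the Fourier transform of a molecule on one great circle of each frequency shell. In such designs, more frequent measurement never takes a subject's data off a set of volume zero. This difficulty is absent when $d=1$.

Little theory is available for this setting. Kraus (2015) and Descary and Panaretos (2019) studied curves observed on subintervals, which have positive measure. Katsevich et al. (2015) proved consistency of a finite-dimensional covariance estimator for cryo-electron microscopy and computed the pair density induced by random central slices. We know of no minimax rates for random fields observed along curves.

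We obtain such rates and find two phenomena. The first is a phase transition governed by dimension. Two densely sampled curves per subject suffice for parametric estimation of the mean, the covariance and the eigenfunctions exactly when $d\le3$, a range that includes $\mathbb S^2$ and ${\rm SO}(3)$. In higher dimensions, the required number of curves is of order $n^{(d-3)/4}$. The mean estimator of Im and Jeon (2026) falls short for all weights and bandwidths. With a bounded number of curves per subject, its worst-case risk is at least of order $n^{-4/5}$ on $\mathbb S^2$ and $n^{-2/3}$ on ${\rm SO}(3)$, while $n^{-1}$ is attainable. The second phenomenon is that, with one geodesic per subject, the minimax exponents differ between surfaces. As far as we know, this is the first case in which the global geometry of the domain changes the rates of FPCA.

Several ingredients have precedents. Our estimator differentiates along the tracks and then solves an elliptic equation. Along-track differentiation is used in satellite altimetry to suppress long-wavelength errors (Sandwell and Smith, 1997). It can also be viewed as the use of a working covariance, which improves constants in longitudinal smoothing (Wang, 2003). The analysis on the sphere uses a directional averaging estimate in the spirit of Golse et al. (1988), together with the duality between trace and operator norms familiar from low-rank kernel estimation (Koltchinskii and Rangel, 2013).

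Section~\ref{sec:method} describes the model and the estimators, and Section~\ref{sec:theory} states the results. The proofs follow in the Supplementary Material.

\section{Methodology}\label{sec:method}

\subsection{Problem setting}

Throughout, $\M$ is a smooth, compact, connected Riemannian manifold of dimension $d\ge2$ with no boundary. Its distance is $d_\M$ and its volume measure is $V$. Let $X$ be a jointly measurable real process on $\M$ with mean $\mu$, covariance $C$ and second moment $S:=C+\mu\otimes\mu$, where $(x\otimes y)(s,t):=x(s)y(t)$.

A \emph{track} is a unit-speed $C^2$ curve $\gamma:[0,\ell]\to\M$ of fixed length $\ell$. We observe tracks $\gamma_{ia}$, times $U_{iaj}$ and responses
\[
Y_{iaj}:=X_i(\gamma_{ia}(U_{iaj}))+\epsilon_{iaj},\qquad 1\le i\le n,\quad 1\le a\le L,\quad 1\le j\le m .
\]
The $X_i$ are copies of $X$, the $\gamma_{ia}$ are copies of a random track $\gamma$, the $U_{iaj}$ are uniform on $[0,\ell]$, and the $\epsilon_{iaj}$ are copies of a centered error $\epsilon$. All of these are independent. Each subject has $N:=Lm$ measurements, and $L$ and $m$ may depend on $n$. When $m=1$, the locations are i.i.d., as in Im and Jeon (2026).

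In the \emph{geodesic design}, $\gamma$ is the geodesic with a uniformly distributed starting point and initial direction.

\subsection{Mathematical preliminaries}

Let $\Delta$ be the Laplace--Beltrami operator and $\Lambda:=(I-\Delta)^{1/2}$. Let $e_1,e_2,\dots$ be an orthonormal eigenbasis of $\Lambda$ with eigenvalues $1=\nu_1<\nu_2\le\cdots$, where $e_1$ is a positive constant. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the inner product and norm of $L^2(\M)$ or $L^2(\M\times\M)$. Define
\[
\|x\|_{(r)}:=\|\Lambda^rx\|_2,\qquad \|F\|_{(r,r')}:=\|(\Lambda^r\otimes\Lambda^{r'})F\|_2 .
\]
For integers $r\ge0$, the first norm is equivalent to $\sum_{k\le r}\|\nabla^kx\|_2$.

For $0<h\le1$, let $\Pi$ be the projection onto $\V_h:={\rm span}\{e_k:\nu_k\le1/h\}$. This space has dimension $O(h^{-d})$ by Weyl's law. For $r\le r'$ and $w\in\V_h$,
\begin{equation}\label{eq:band}
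\|x-\Pi x\|_{(r)}\le h^{r'-r}\|x\|_{(r')},\qquad \|w\|_{(r')}\le h^{r-r'}\|w\|_{(r)} .
\end{equation}
For $\omega\in\{1,2,4,\dots\}$, let $P_\omega$ be the projection onto the \emph{band} ${\rm span}\{e_k:\omega\le\nu_k<2\omega\}$. Restrictions to a track are written $x_\gamma(u):=x(\gamma(u))$ and $F_\gamma(u,v):=F(\gamma(u),\gamma(v))$, and $H^k$ denotes the Sobolev space on $[0,\ell]$.

\subsection{Estimation of mean and covariance functions}

Fix a smooth function $\chi\ge0$, not identically zero, with compact support in $(0,\ell)$. For functions $y,z$ on $[0,\ell]$, put
\[
\langle y,z\rangle_\chi:=\int\chi\,(yz+y'z')\dd u=\int y\,\mathcal Dz\dd u,\qquad \mathcal Dz:=\chi z-(\chi z')'.
\]
The second expression can be estimated from noisy values of $y$. Define an operator $G_\gamma$ on $\V_h$ and elements $\zeta_{ia}\in\V_h$ by
\[
\langle G_\gamma x,w\rangle:=\langle x_\gamma,w_\gamma\rangle_\chi,\qquad
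\langle\zeta_{ia},w\rangle:=\frac{\ell}{m}\sum_{j=1}^mY_{iaj}\,(\mathcal Dw_{\gamma_{ia}})(U_{iaj}),\qquad x,w\in\V_h .
\]
Let $\hat G$ be the average of the $G_{\gamma_{ia}}$ over $i\le n/2$ and $a\le L$. We set $\hat G^{-1}:=0$ if $\hat G$ is singular, or if its inverse has norm greater than $1/h$ from $\|\cdot\|_{(-2)}$ to $\|\cdot\|_2$. Each remaining track then gives a function on all of $\M$,
\[
\hat X_{ia}:=\hat G^{-1}\zeta_{ia},\qquad i>n/2 .
\]
The mean estimator $\hat\mu$ is the average of these functions.

The covariance estimator is $\hat C:=\hat S-\hat\mu\otimes\hat\mu$. When $L\ge2$, let $\hat X_i^{(1)}$ and $\hat X_i^{(2)}$ be the averages of $\hat X_{ia}$ over odd and even $a$. We take $\hat S$ to be the average over $i>n/2$ of
\[
W_i:=\tfrac12\big(\hat X_i^{(1)}\otimes\hat X_i^{(2)}+\hat X_i^{(2)}\otimes\hat X_i^{(1)}\big).
\]

When $L=1$ and $m\ge2$, we drop the index $a$ and apply the same idea to pairs of times. Fix a smooth $\chi_2\ge0$ with compact support in $\{0<u<v<\ell\}$, and define $\mathcal D_2$ through integration by parts in
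\[
\langle y,z\rangle_{\chi_2}:=\sum_{b,b'\in\{0,1\}}\iint\chi_2\,(\partial_u^b\partial_v^{b'}y)(\partial_u^b\partial_v^{b'}z)\dd u\dd v=\iint y\,\mathcal D_2z\dd u\dd v .
\]
On $\V_h\otimes\V_h$, define $\hat G_2$ by $\langle\hat G_2F,F'\rangle:=n^{-1}\sum_i\langle F_{\gamma_i},F'_{\gamma_i}\rangle_{\chi_2}$. Define $\Xi_i$ by letting $\langle\Xi_i,F\rangle$ be the average, over odd $j$ and even $j'$, of
\[
\ell^2\,Y_{ij}Y_{ij'}\,(\mathcal D_2F_{\gamma_i})(U_{ij},U_{ij'}).
\]
We take $\hat S$ to be the symmetric part of $\hat G_2^{-1}(n^{-1}\sum_i\Xi_i)$. The inverse obeys the same convention as before, with $\|\cdot\|_{(-2,-2)}$ in place of $\|\cdot\|_{(-2)}$.

\begin{remark}
None of these estimators uses the law of the tracks. Given $X_i$, the function $\hat X_{ia}$ is nearly unbiased for the entire field. When $d\le3$ and $m\ge h^{-d}$, its variance in $L^2(\M)$ stays bounded as $h\to0$. This is the source of the parametric rates below.
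\end{remark}

\subsection{Covariance operator and spectral decomposition}

We identify a kernel with its integral operator, so that $\|\cdot\|_2$ is also the Hilbert--Schmidt norm. The operator and trace norms are $\|\cdot\|_\op$ and $\|\cdot\|_{\rm tr}$. Let $(\lambda_k,\phi_k)$ be the eigenpairs of $C$ in decreasing order. Let $(\hat\lambda_k,\hat\phi_k)$ be those of $\hat C$ with positive eigenvalues, signed so that $\langle\hat\phi_k,\phi_k\rangle\ge0$. If there are fewer than $k$ of them, $\hat\lambda_k:=0$ and $\hat\phi_k$ is any unit function.

\section{Asymptotic theory}\label{sec:theory}

We first treat general manifolds and then turn to single tracks on surfaces. All bounds hold for sufficiently large $n$. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\M$, $\ell$, $\chi$, $\chi_2$ and the quantities fixed in the assumptions.

\subsection{General results}

\subsubsection{Assumptions}

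\begin{assumption}\label{ass:process}
Let $q:=2d+4$. The $C^2$ norms of $\mu$ and $C$ are at most $B$, and for all $s,t\in\M$,
\[
\E|X(s)|^q\le B^q,\qquad \E|\epsilon|^q\le B^q,\qquad \E|X(s)-X(t)|^q\le B^qd_\M(s,t)^q .
\]
\end{assumption}

For a Gaussian process, the moment conditions on $X$ follow from the $C^2$ bounds after enlarging $B$.

\begin{assumption}\label{ass:track}
The geodesic curvature of $\gamma$ is at most $B_0$. For $U$ uniform on $[0,\ell]$, the density of $\gamma(U)$ is at most $B_0$. There is a symmetric tensor field $A$, with $C^1$ norm at most $B_0$ and eigenvalues at least $1/B_0$, such that every continuous vector field $\eta$ satisfies
\[
\E\int\chi(u)\,\big(\eta(\gamma(u))\cdot\dot\gamma(u)\big)^2\dd u=\int_\M A\eta\cdot\eta\dd V .
\]
\end{assumption}

The eigenvalue bound says that the tracks through a point span all directions. The geodesic design satisfies Assumption~\ref{ass:track} with $A$ a constant multiple of the identity, because the geodesic flow preserves the Liouville measure.

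\begin{assumption}\label{ass:gap}
For a fixed $K^*\ge1$, we have $\lambda_k-\lambda_{k+1}\ge1/B$ for $1\le k\le K^*$.
\end{assumption}

\subsubsection{Rates of convergence}

Define
\begin{equation}\label{eq:rate}
r_n:=n^{-1}+(nN)^{-4/(d+4)}+(nL)^{-4/(d+1)},
\end{equation}
and take $h:=r_n^{1/4}$ in all estimators.

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{ass:process} and~\ref{ass:track}, we have $\E\|\hat\mu-\mu\|_2^2\lesssim r_n$. If $L\ge2$, then $\E\|\hat C-C\|_2^2\lesssim nr_n^2$. If $L\ge2$ and Assumption~\ref{ass:gap} also holds, then
\[
\E\|\hat\phi_k-\phi_k\|_2^2+\E\min\{1,(\hat\lambda_k-\lambda_k)^2\}\lesssim r_n,\qquad 1\le k\le K^* .
\]
\end{theorem}

Let $\mathcal P$ be the class of laws of $(X,\epsilon)$ satisfying Assumptions~\ref{ass:process} and~\ref{ass:gap} with $K^*=1$, where $B$ is sufficiently large in terms of $\M$. For a given design, let $\mathcal R_\mu$, $\mathcal R_C$ and $\mathcal R_\phi$ be the minimax risks over $\mathcal P$ for $\mu$, $C$ and $\phi_1$. The loss is the squared $L^2$ distance, taken up to sign for $\phi_1$.

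\begin{theorem}\label{thm:lower}
Consider any design, independent of the processes and errors, that places the $N$ locations of each subject on $L$ curves of length at most $\ell$. Then $\min\{\mathcal R_\mu,\mathcal R_C,\mathcal R_\phi\}\gtrsim r_n$.
\end{theorem}

Hence random geodesics are rate-optimal for $\mu$ and $\phi_1$ among all designs with the same $N$, $L\ge2$ and $\ell$. Together, the two theorems locate the phase transition.

\begin{corollary}
Under Assumption~\ref{ass:track} with $L\ge2$, we have $\mathcal R_\mu\asymp\mathcal R_\phi\asymp r_n$. Each of $\mathcal R_\mu$, $\mathcal R_C$ and $\mathcal R_\phi$ is $O(n^{-1})$ if and only if
\[
N\gtrsim n^{d/4}\qquad\text{and}\qquad L\gtrsim n^{(d-3)/4}.
\]
\end{corollary}

\begin{remark}
The first condition is the threshold of Im and Jeon (2026). The second is void for $d\le3$. For $d\ge4$ and bounded $L$, the risks $\mathcal R_\mu$ and $\mathcal R_\phi$ stop improving at $n^{-4/(d+1)}$, however large $N$ is. For $m=1$, the last term of \eqref{eq:rate} is negligible, and the eigenfunction rate is the $d$-dimensional analogue of that of Hall et al. (2006). Outside the parametric regime, we do not claim that our bounds for $C$ and $\lambda_k$ are sharp.
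\end{remark}

\subsubsection{Case of local averaging}

Call $\tilde\mu(s)=\sum_{i,a,j}w_{iaj}(s)Y_{iaj}$ a \emph{local average} if the weights are nonnegative, sum to one and depend only on the design. Wherever it is defined, the mean estimator of Im and Jeon (2026) has this form for every kernel, bandwidth and weighting scheme.

\begin{theorem}\label{thm:average}
For the designs of Theorem~\ref{thm:lower}, every local average satisfies
\[
\sup_{\mathcal P}\E\|\tilde\mu-\mu\|_2^2\gtrsim(nL)^{-4/(d+3)} .
\]
\end{theorem}

\subsection{Single-track results}

Now let $d=2$ and $L=1$. By Theorem~\ref{thm:upper}, the mean is estimated at the parametric rate as soon as $N\ge n^{1/2}$. For the covariance, the ways in which one track can join two points become important.

\begin{assumption}\label{ass:pair}
For $(U,U')$ uniform on the support of $\chi_2$, the pair $(\gamma(U),\gamma(U'))$ has a bounded density. The quantity $\mathfrak a(F):=\E\langle F_\gamma,F_\gamma\rangle_{\chi_2}$ is the integral over $\M\times\M$ of a fixed quadratic form in $(F,\nabla_sF,\nabla_tF,\nabla_s\nabla_tF)$ with $C^\infty$ coefficients. Moreover, $\mathfrak a(F)\ge c\|F\|_{(1,1)}^2$ for some $c>0$ and all smooth $F$.
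\end{assumption}

\begin{theorem}\label{thm:single}
Let $d=2$, $L=1$ and $N\ge n^{1/2}$. Under Assumptions~\ref{ass:process}, \ref{ass:track} and~\ref{ass:pair}, we have $\E\|\hat C-C\|_2^2\lesssim n^{-1}$. If Assumption~\ref{ass:gap} also holds, then $\E\|\hat\phi_k-\phi_k\|_2^2+\E(\hat\lambda_k-\lambda_k)^2\lesssim n^{-1}$ for $k\le K^*$.
\end{theorem}

\subsubsection{Case of nonpositive curvature}

\begin{theorem}\label{thm:nonpositive}
Let $\M$ be a surface of nonpositive Gaussian curvature. There is $\ell_0$ such that, for every $\ell\ge\ell_0$, the geodesic design satisfies Assumption~\ref{ass:pair} with a suitable $\chi_2$. Consequently, for $L=1$ and $N\ge n^{1/2}$,
\[
\mathcal R_\mu\asymp\mathcal R_C\asymp\mathcal R_\phi\asymp n^{-1}.
\]
\end{theorem}

\subsubsection{Case of $\mathbb S^2$}

\begin{theorem}\label{thm:sphere}
Let $\M=\mathbb S^2$, and suppose that each $X_i$ is observed without error on the whole of one uniformly distributed great circle. Then $\mathcal R_\mu\asymp n^{-1}$, whereas
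\[
n^{-3/4}\lesssim\mathcal R_C\lesssim n^{-3/4}(\log n)^3,\qquad
n^{-7/8}\lesssim\mathcal R_\phi\lesssim n^{-7/8}(\log n)^4 .
\]
The lower bounds also hold for the geodesic design with $L=1$, for all $\ell$ and $N$.
\end{theorem}

\begin{remark}
On a nonpositively curved surface, two points are joined by geodesics in many directions. On the sphere, two generic points lie on just one great circle, so a perturbation of $C$ can oscillate across circles while remaining smooth along each. Positive semidefiniteness limits the size of such perturbations, and this determines the exponents. By Theorem~\ref{thm:upper}, a second independent circle per subject restores the rate $n^{-1}$. We leave open the exact logarithmic factors and the case of other positively curved surfaces.
\end{remark}

\newpage
\appendix
\centerline{\Large Supplementary Material}
\bigskip

The letter $c$ denotes a positive constant that may change between occurrences. We use three standard inequalities. First, if Hilbert-valued $\eta_1,\dots,\eta_k$ are independent and centered given a $\sigma$-field, the Marcinkiewicz--Zygmund inequality gives, for $p\ge2$,
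\begin{equation}\tag{MZ}
\E\Big\|k^{-1}\sum_j\eta_j\Big\|^p\lesssim k^{-p/2}\max_j\E\|\eta_j\|^p .
\end{equation}
Next, let $Z=\sum_iZ_i$ be a sum of independent centered $k_1\times k_2$ matrices. Put $k:=k_1+k_2$ and $\sigma^2:=\max\{\|\E ZZ^\top\|_\op,\|\E Z^\top Z\|_\op\}$. By Tropp (2012) and Tropp (2016), respectively,
\begin{align}
\P(\|Z\|_\op\ge t)&\le k\exp\{-t^2/(2\sigma^2+2bt/3)\}\quad\text{if all }\|Z_i\|_\op\le b,\tag{T1}\\
\E\|Z\|_\op&\lesssim\sigma\sqrt{\log k}+(\log k)\big(\E\max_i\|Z_i\|_\op^2\big)^{1/2}.\tag{T2}
\end{align}

\section{Auxiliary lemmas}

Put $\tau:=\max\{1,h^{(3-d)/2}\}$.

\begin{lemma}\label{lem:restrict}
Let $0<h\le1$ and $w\in\V_h$. Under Assumption~\ref{ass:track}, the following hold, with (b) and (c) valid for every realization of $\gamma$:
\begin{enumerate}
\item[(a)] $\|w\|_{C^2}\lesssim h^{-d/2}\|w\|_{(2)}$;
\item[(b)] $\|w_\gamma\|_{H^k}\lesssim h^{(1-d)/2}\|w\|_{(k)}$ for $k=0,1,2$;
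\item[(c)] $\|w_\gamma\|_{H^1}\lesssim\tau\|w\|_{(2)}$;
\item[(d)] $\E\|w_\gamma\|_{H^k}^2\lesssim\|w\|_{(k)}^2$ for $k=0,1,2$.
\end{enumerate}
Under Assumption~\ref{ass:process}, the variable $R:=\|X_\gamma\|_{H^1}$ satisfies $\E(R^q\mid\gamma)\lesssim1$.
\end{lemma}

\begin{proof}
The Sobolev inequality, rescaled to a geodesic ball of radius $ch$, gives for $k\le2$
\[
|\nabla^kw(s)|^2\lesssim h^{-d}\sum_{r=0}^dh^{2r}\int_{B_\M(s,ch)}|\nabla^{k+r}w|^2\dd V .
\]
With the integrals extended to $\M$, the sum is $O(\|w\|_{(k)}^2)$ by \eqref{eq:band}. This proves (a).

The curvature bound implies $|w_\gamma''|\lesssim|\nabla^2w|+|\nabla w|$ along $\gamma$. It also lets us split $[0,\ell]$ into boundedly many intervals on which $d_\M(\gamma(u),\gamma(v))\ge|u-v|/2$. Thus $\gamma$ spends time $O(h)$ in any ball of radius $ch$. Integrating the display along $\gamma$ and using Fubini's theorem proves (b). The density bound on $\gamma(U)$ proves (d).

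For (c), put $\alpha_\omega:=\omega^{(d+1)/2}\|P_\omega w\|_2$. Let $y_\omega$ be the extension of $(P_\omega w)_\gamma$ to $\mathbb R$ by a linear operator bounded on both $L^2$ and $H^2$. Part (b) at scale $1/(2\omega)$ gives $\|y_\omega\|_{L^2}\lesssim\alpha_\omega/\omega$ and $\|y_\omega\|_{H^2}\lesssim\alpha_\omega\omega$. Hence
\[
|\langle y_\omega,y_{\omega'}\rangle_{H^1(\mathbb R)}|\lesssim\alpha_\omega\alpha_{\omega'}\,\omega'/\omega,\qquad\omega'\le\omega .
\]
Summing over dyadic pairs gives $\|w_\gamma\|_{H^1}^2\lesssim\sum_\omega\alpha_\omega^2\le\|w\|_{((d+1)/2)}^2$, and \eqref{eq:band} gives (c).

Finally, given $\gamma$, the $L^2$ norms of the difference quotients of $X_\gamma$ have bounded $q$th moments. Their limit inferior bounds the norm of the weak derivative, so Fatou's lemma proves the last claim.
\end{proof}

\begin{lemma}\label{lem:perturb}
Let Assumption~\ref{ass:gap} hold, and let $\hat C$ be any symmetric $L^2$ kernel with $\|\hat C-C\|_\op\le1/(4B)$. Then, for $k\le K^*$,
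\[
|\hat\lambda_k-\lambda_k|+\|\hat\phi_k-\phi_k\|_2\lesssim\|(\hat C-C)\phi_k\|_2 .
\]
\end{lemma}

\begin{proof}
By Weyl's inequality, $\hat\lambda_k$ is simple and within $1/(4B)$ of $\lambda_k$. The rest of the spectrum of $\hat C$ is at distance at least $3/(4B)$ from $\lambda_k$. Expand $\phi_k$ in an eigenbasis of $\hat C$. Then $\|(\hat C-C)\phi_k\|_2^2=\|(\hat C-\lambda_k)\phi_k\|_2^2$ is at least $(\hat\lambda_k-\lambda_k)^2$, and also at least $\{3/(4B)\}^2(1-\langle\hat\phi_k,\phi_k\rangle^2)$. It remains to note that $\|\hat\phi_k-\phi_k\|_2^2\le2(1-\langle\hat\phi_k,\phi_k\rangle^2)$.
\end{proof}

The next lemma is a form of the van Trees inequality (Gill and Levit, 1995).

\begin{lemma}\label{lem:trees}
Consider a regular model indexed by $\theta\in[-1,1]^J$ whose Fisher information matrix is diagonal, with entries at most $I_1,\dots,I_J$. Give $\theta$ the prior density $\prod_j\cos^2(\pi\theta_j/2)$. For every Hilbert-valued $C^1$ function $\Psi$ and every estimator $\hat\Psi$,
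\[
\E\|\hat\Psi-\Psi(\theta)\|^2\ge\sum_{j=1}^J\frac{\|\E\,\partial_j\Psi(\theta)\|^2}{\pi^2+I_j}.
\]
\end{lemma}

\begin{proof}
Let $\eta_j$ be the derivative in $\theta_j$ of the joint log-density of $\theta$ and the data. The $\eta_j$ are orthogonal, with $\E\eta_j^2\le\pi^2+I_j$. Integration by parts gives $\E\{(\hat\Psi-\Psi)\eta_j\}=\E\,\partial_j\Psi$. Now apply Bessel's inequality.
\end{proof}

In each application to $\phi_1$, we will have $\langle\phi_1,e_1\rangle\ge1/2$. If an estimator is signed so that $\langle\hat\phi,e_1\rangle\ge0$, then $\|\hat\phi+\phi_1\|_2\ge1/2$, and so $\|\hat\phi-\phi_1\|_2\le5\|\hat\phi+\phi_1\|_2$. The sign ambiguity therefore affects only constants.

\section{Proofs for general results}

\subsection{Lemmas for general results}

Put $\kappa:=1+\tau^2/L+h^{-d}/N$. The choice $h=r_n^{1/4}$ gives
\begin{equation}\label{eq:h}
\kappa/n\lesssim h^4,\qquad \kappa\lesssim h^{-d},\qquad nL\ge h^{-d-1},\qquad n\lesssim h^{-d-4}.
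\end{equation}
Define $\mathcal Aw:=({\rm tr}A)w-{\rm div}(A\nabla w)$. Since $\gamma$ has unit speed, Assumption~\ref{ass:track} applied in local orthonormal frames gives $\E\int\chi\,x_\gamma\dd u=\int x\,{\rm tr}A\dd V$. Together with polarization, this yields, for smooth $x$ and $w$,
\begin{equation}\label{eq:unbiased}
\E\int x_\gamma\,\mathcal Dw_\gamma\dd u=\langle x,\mathcal Aw\rangle .
\end{equation}
The identity extends to $x\in L^2(\M)$ because $\gamma(U)$ has a bounded density.

We have $\langle w,\mathcal Aw\rangle\asymp\|w\|_{(1)}^2$. By $H^2$ regularity for elliptic equations with Lipschitz coefficients (Gilbarg and Trudinger, 2001, Theorem 8.8), $\mathcal A$ maps $H^2(\M)$ onto $L^2(\M)$ with $\|\mathcal Aw\|_2\asymp\|w\|_{(2)}$. By duality, $\|\mathcal Ax\|_{(-2)}\lesssim\|x\|_2$. Let $T:=\hat G^{-1}\Pi\mathcal A$.

\begin{lemma}\label{lem:gram}
There is an event $\mathcal E$, determined by $\hat G$, such that $\P(\mathcal E^c)\lesssim h^{-d}e^{-c/h^2}$ and, on $\mathcal E$,
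\[
\|\hat G^{-1}w\|_{(2)}\lesssim\|w\|_2,\qquad\|\hat G^{-1}w\|_2\lesssim\|w\|_{(-2)}\quad(w\in\V_h),\qquad\|T\|_\op\lesssim1 .
\]
Moreover, $\E\,\mathbf 1_{\mathcal E}\|Tx-x\|_2^2\lesssim h^4\|x\|_{(2)}^2$ for every fixed $x$.
\end{lemma}

\begin{proof}
By \eqref{eq:unbiased}, $G:=\E G_\gamma$ is the restriction of $\Pi\mathcal A$ to $\V_h$. For $w\in\V_h$, let $z:=\mathcal A^{-1}w$. Then $G^{-1}w$ is the projection of $z$ onto $\V_h$ in the inner product $\langle\cdot,\mathcal A\,\cdot\rangle$. Hence
\[
\|G^{-1}w-\Pi z\|_{(1)}\lesssim\|z-\Pi z\|_{(1)}\le h\|z\|_{(2)},
\]
and \eqref{eq:band} gives $\|G^{-1}w\|_{(2)}\lesssim\|z\|_{(2)}\lesssim\|w\|_2$.

Regard $G_\gamma$ as a matrix from $(\V_h,\|\cdot\|_{(2)})$ to $(\V_h,\|\cdot\|_2)$. We have $|\langle G_\gamma x,w\rangle|\lesssim\|x_\gamma\|_{H^2}\|w_\gamma\|_{L^2}$. By Lemma~\ref{lem:restrict}(b) and (d), its norm is $O(h^{1-d})$, and
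\[
\E\|G_\gamma x\|_2^2\lesssim h^{1-d}\|x\|_{(2)}^2,\qquad\E\|G_\gamma w\|_{(-2)}^2\lesssim h^{1-d}\|w\|_2^2 .
\]
Thus (T1) applies to $\hat G-G$ with $\sigma^2,b\lesssim h^{1-d}/(nL)\le h^2$. Let $\mathcal E$ be the event that the norm of $\hat G-G$ is below a sufficiently small constant. On $\mathcal E$, a Neumann series gives the first bound, self-adjointness gives the second, and the third follows. For large $n$, the truncation in the definition of $\hat G^{-1}$ is inactive on $\mathcal E$.

Finally, on $\mathcal E$,
\begin{equation}\label{eq:defect}
Tx-\Pi x=\hat G^{-1}\{\Pi\mathcal A(x-\Pi x)+(G-\hat G)\Pi x\}.
\end{equation}
Here $\|x-\Pi x\|_2\le h^2\|x\|_{(2)}$. Lemma~\ref{lem:restrict}(c) and (d) give
\[
\E\|(G-\hat G)\Pi x\|_{(-2)}^2\lesssim\frac{\E\|G_\gamma\Pi x\|_{(-2)}^2}{nL}\lesssim\frac{\tau^2\|x\|_{(1)}^2}{nL}\lesssim h^4\|x\|_{(2)}^2 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:moments}
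Let $\bar\zeta$ be the average of $\zeta_{ia}$ over at least $L/3$ tracks of one subject. Then $\E(\bar\zeta\mid X_i)=\Pi\mathcal AX_i$ and $\E\|\bar\zeta\|_{(-2)}^q\lesssim\kappa^{q/2}$. If $\bar\zeta'$ is such an average over a disjoint set of tracks of the same subject, then
\[
\E\big\{\langle\bar\zeta',w\rangle^2\|\bar\zeta\|_{(-2)}^2\big\}\lesssim\kappa\|w\|_{(2)}^2,\qquad w\in\V_h .
\]
\end{lemma}

\begin{proof}
The first claim follows from \eqref{eq:unbiased}. Let $\zeta^0$ be the conditional mean of $\bar\zeta$ given $X_i$ and the tracks, and write
\[
\bar\zeta=\Pi\mathcal AX_i+(\zeta^0-\Pi\mathcal AX_i)+(\bar\zeta-\zeta^0).
\]
We bound the three terms in $\|\cdot\|_{(-2)}$. The first is $O(\|X_i\|_2)$. The second is a centered average over tracks of the functionals $w\mapsto\langle X_{i,\gamma},w_\gamma\rangle_\chi$, each of norm $O(\tau R)$ by Lemma~\ref{lem:restrict}(c). The third is a centered average over at least $N/3$ measurements of the functionals $w\mapsto\ell Y\mathcal Dw_\gamma(U)$, each of norm $O(h^{-d/2}|Y|)$ by Lemma~\ref{lem:restrict}(a). Now (MZ) gives the moment bound.

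By Jensen's inequality, $\langle\bar\zeta',w\rangle^2$ is at most an average of terms $\ell^2Y^2\{\mathcal Dw_\gamma(U)\}^2$. In each term, $(\gamma,U)$ is independent of $(X_i,\bar\zeta)$. The Cauchy--Schwarz inequality therefore gives $\E(Y^2\|\bar\zeta\|_{(-2)}^2\mid\gamma,U)\lesssim\kappa$. Lemma~\ref{lem:restrict}(d) completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

By the truncation of $\hat G^{-1}$ and Lemma~\ref{lem:moments}, the conditional risks given $\hat G$ are always bounded by a power of $1/h$. Hence $\mathcal E^c$ contributes $O(h^4)$. We work on $\mathcal E$ and write $\E'$ for expectation given $\hat G$.

We have $\E'\hat\mu=T\mu$ and $\|T\mu-\mu\|_2\lesssim1$. Also, (MZ) gives $\E'\|\hat\mu-T\mu\|_2^4\lesssim(\kappa/n)^2$. By Lemma~\ref{lem:gram} and \eqref{eq:h}, the second and fourth moments of $\|\hat\mu-\mu\|_2$ are both $O(h^4)$. Hence
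\begin{equation}\label{eq:mean}
\E\|\hat\mu-\mu\|_2^2+\E\|\hat\mu\otimes\hat\mu-\mu\otimes\mu\|_2^2\lesssim h^4 .
\end{equation}

Let $L\ge2$. Conditional independence of the data on different tracks gives $\E'W_i=TST^*$. Put $Z:=\hat S-TST^*$. Since $\|TST^*-S\|_2\le(1+\|T\|_\op)\|(T-I)S\|_2$, Lemma~\ref{lem:gram} applied to each $S(\cdot,t)$ and \eqref{eq:mean} give
\begin{equation}\label{eq:remainder}
\E\,\mathbf 1_{\mathcal E}\|\hat C-C-Z\|_2^2\lesssim h^4 .
\end{equation}
With $p:=d+2$, Lemmas~\ref{lem:gram} and~\ref{lem:moments} give
\begin{equation}\label{eq:W}
\E'\|W_i\|_2^p\lesssim\kappa^p,\qquad\E'\|W_i\psi\|_2^2\lesssim\kappa\|\psi\|_2^2\quad(\psi\in L^2(\M)).
\end{equation}
For the second bound, take $w=\hat G^{-1}\Pi\psi$ in Lemma~\ref{lem:moments}. The first bound yields $\E'\|Z\|_2^2\lesssim\kappa^2/n\lesssim nr_n^2$, which proves the claim for $\hat C$. The second yields $\E'\|Z\phi_k\|_2^2\lesssim\kappa/n$, so that
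\[
\E\,\mathbf 1_{\mathcal E}\|(\hat C-C)\phi_k\|_2^2\lesssim h^4 .
\]

By Lemma~\ref{lem:perturb}, it remains to show that $\P\{\|\hat C-C\|_\op>1/(4B)\}\lesssim h^4$. In view of \eqref{eq:remainder} and Markov's inequality, we need only treat $Z$. Replace $W_i$ by $W_i\mathbf 1\{\|W_i\|_2\le nh\}$. By \eqref{eq:W} and \eqref{eq:h}, both the probability that some $W_i$ changes and the norm of the change in its mean are
\[
\lesssim n\{\kappa/(nh)\}^p\lesssim nh^{3p}\lesssim h^{2d+2}.
\]
For the centered average of the truncated matrices, (T1) applies with $b\lesssim h$ and $\sigma^2\lesssim\kappa/n\lesssim h^4$. Its norm thus exceeds any fixed constant with probability $O(h^{-d}e^{-c/h})$. This completes the proof.

\subsection{Proof of Theorem~\ref{thm:lower}}

We use standard normal errors. First let $X=(\theta n^{-1/2}+\xi_1)e_1+\xi_2e_2$, where $(\xi_1,\xi_2)$ is centered Gaussian with variances $2$ and $1$ and covariance $\theta n^{-1/2}$. Even under complete observation, the information about $\theta$ is bounded. The $\theta$-derivatives of $\mu$, $C$ and $\phi_1$, multiplied by $n^{1/2}$, converge uniformly to nonzero limits that do not depend on $\theta$. Lemma~\ref{lem:trees} gives the lower bound $n^{-1}$.

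Next let $\delta:=\max\{(nN)^{-1/(d+4)},(nL)^{-1/(d+1)}\}$, and take $J\asymp\delta^{-d}$ disjoint balls of radius $\delta$. Choose smooth $\psi_j$ supported in the $j$th ball, with $\int\psi_j\dd V=0$, $\|\psi_j\|_2^2\asymp\delta^d$ and $\|\psi_j\|_{C^k}\lesssim\delta^{-k}$ for $k\le2$. For independent standard normal $\xi_0,\dots,\xi_J$, put
\[
x_\theta:=1+\delta^2\sum_j\theta_j\psi_j,\qquad X:=(1+\xi_0)x_\theta+\delta\sum_j\xi_j\psi_j .
\]
Then $\mu=x_\theta$ and $C=x_\theta\otimes x_\theta+\delta^2\sum_j\psi_j\otimes\psi_j$ have bounded $C^2$ norms. The last term of $C$ has operator norm $O(\delta^{d+2})$, and $\|x_\theta\|_2^2=V(\M)+O(\delta^4)$. Hence these laws belong to $\mathcal P$, and
\begin{equation}\label{eq:transfer}
\int C(\cdot,t)\dd V(t)=V(\M)\,x_\theta,\qquad\|V(\M)^{1/2}\phi_1-x_\theta\|_2=o(\delta^2).
\end{equation}

Reveal $\xi_0$ for every subject. Given $\xi_0$ and the design, measurements in different balls are independent, so the information matrix is diagonal. Let $z_j$ be the vector of values of $\psi_j$ at one subject's locations in the $j$th ball. The corresponding measurements are Gaussian with covariance $I+\delta^2z_jz_j^\top$, and their information about $\theta_j$ is
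\[
(1+\xi_0)^2\frac{\delta^4|z_j|^2}{1+\delta^2|z_j|^2}\le(1+\xi_0)^2\min\big\{\delta^2\mathbf 1\{z_j\ne0\},\ \delta^4|z_j|^2\big\}.
\]
The subject's curves meet $O(L/\delta)$ balls, and $\sum_j|z_j|^2\lesssim N$. Therefore
\[
\sum_jI_j\lesssim n\min\{L\delta,N\delta^4\}\le\delta^{-d}\lesssim J .
\]
Lemma~\ref{lem:trees} and Jensen's inequality bound the Bayes risk for $x_\theta$ below by $cJ\delta^{d+4}\asymp\delta^4$. By \eqref{eq:transfer}, the same order holds for $C$ and $\phi_1$. Since $r_n\asymp n^{-1}+\delta^4$, the theorem follows.

\subsection{Proof of Theorem~\ref{thm:average}}

Let $x=(x_1,\dots,x_k)$ be a smooth embedding of $\M$ in $\mathbb R^k$. Consider the $k+1$ processes $X=\mu+\xi$, where $\xi$ is standard normal and $\mu\in\{x_1,\dots,x_k,|x|^2\}$. Condition on the design, and denote the locations by $s_{iaj}$.

The sum $\sum w_{iaj}(s)|x(s_{iaj})-x(s)|^2$ equals the bias for $|x|^2$ minus twice the inner product of $x(s)$ with the biases for $x_1,\dots,x_k$. Hence the $k+1$ mean squared errors at $s$ add up to at least a constant times
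\[
\Big\{\sum_{i,a,j}w_{iaj}(s)\,d_\M(s,s_{iaj})^2\Big\}^2+\sum_i\Big\{\sum_{a,j}w_{iaj}(s)\Big\}^2 .
\]
Let $\delta:=(nL)^{-1/(d+3)}$, and let $n(s)$ count the subjects with a location within $\delta$ of $s$. If at least half of the weight lies farther than $\delta$ from $s$, the first term is at least $\delta^4/4$. Otherwise, the second is at least $1/\{4n(s)\}$.

The $\delta$-neighborhood of a curve of length $\ell$ has volume $O(\delta^{d-1})$, so $\int n(s)\dd V(s)\lesssim nL\delta^{d-1}=\delta^{-4}$. Thus $n(s)\lesssim\delta^{-4}$ on at least half of the volume of $\M$. Integrating over $s$ proves the theorem.

\section{Proofs for single-track results}

\subsection{Proof of Theorem~\ref{thm:single}}

Here $h\asymp n^{-1/4}$ and $\tau=1$. Norms of Hilbert space operators multiply under tensor products, so parts (a)--(c) of Lemma~\ref{lem:restrict} may be applied in each variable separately.

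Write $\mathfrak a(F)=\langle\mathcal A_2F,F\rangle$, where $\mathcal A_2$ is a symmetric differential operator with smooth coefficients and of order at most two in each variable. Let $\Pi_2:=\Pi\otimes\Pi$. Then $G_2:=\E\hat G_2$ is the restriction of $\Pi_2\mathcal A_2$ to $\V_h\otimes\V_h$.

We first prove that
\begin{equation}\label{eq:stable2}
\|F\|_{(2,2)}\lesssim\|G_2F\|_2,\qquad F\in\V_h\otimes\V_h .
\end{equation}
A partition of unity and Fourier expansion of the coefficients give $\mathcal A_2=\sum_rE_r\otimes E_r'$. Here $E_r$ and $E_r'$ are differential operators of order at most two, and the products of the $C^k$ norms of their coefficients are summable for every $k$. In particular, $\|\mathcal A_2F\|_{(-2,-2)}\lesssim\|F\|_2$. Since $\Lambda$ is a scalar pseudodifferential operator of order one, $[E_r,\Lambda]$ and $[E_r',\Lambda]$ have order two (Taylor, 1981).

For $b,b'\in\{0,1\}$, the operator $\Gamma:=\Lambda^b\otimes\Lambda^{b'}$ preserves $\V_h\otimes\V_h$. Assumption~\ref{ass:pair} therefore gives
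\[
\|\Gamma F\|_{(1,1)}^2\lesssim\langle\mathcal A_2\Gamma F,\Gamma F\rangle=\langle G_2F,\Gamma^2F\rangle+\langle[\mathcal A_2,\Gamma]F,\Gamma F\rangle .
\]
Since $\|\Gamma^2F\|_2\le\|\Gamma F\|_{(1,1)}$, it follows that
\[
\|F\|_{(1+b,1+b')}\lesssim\|G_2F\|_2+\|[\mathcal A_2,\Gamma]F\|_{(-1,-1)} .
\]
The last term vanishes when $b=b'=0$, and it is $O(\|F\|_{(1,1)})$ when $b+b'=1$. When $b=b'=1$, it is $O(\|F\|_{(1,2)}+\|F\|_{(2,1)})$, because
\[
[E\otimes E',\Lambda\otimes\Lambda]=[E,\Lambda]\otimes E'\Lambda+\Lambda E\otimes[E',\Lambda].
\]
Taking these cases in order proves \eqref{eq:stable2}.

The concentration step of Lemma~\ref{lem:gram} now applies to $\hat G_2-G_2$, viewed as a matrix from $\|\cdot\|_{(2,2)}$ to $\|\cdot\|_2$. We use Lemma~\ref{lem:restrict}(b) in both variables, and the density bound of Assumption~\ref{ass:pair} replaces Lemma~\ref{lem:restrict}(d). This gives $\sigma^2,b\lesssim h^{-2}/n$ in (T1). Outside an event of probability $O(ne^{-c\sqrt n})$, the operator $\hat G_2^{-1}$ is thus bounded from $\|\cdot\|_{(-2,-2)}$ to $\|\cdot\|_2$. With $\bar\Xi:=n^{-1}\sum_i\Xi_i$, we have $\E\bar\Xi=\Pi_2\mathcal A_2S$, and so
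\begin{equation}\label{eq:three}
\hat G_2^{-1}\bar\Xi-\Pi_2S=\hat G_2^{-1}\big\{(\bar\Xi-\E\bar\Xi)+\Pi_2\mathcal A_2(S-\Pi_2S)+(G_2-\hat G_2)\Pi_2S\big\}.
\end{equation}

We bound the three terms in $\|\cdot\|_{(-2,-2)}$. The second is $O(\|S-\Pi_2S\|_2)=O(h^2)$. By Lemma~\ref{lem:restrict}(c), the third has second moment
\[
\lesssim n^{-1}\mathfrak a(\Pi_2S)\lesssim n^{-1}\|S\|_{(1,1)}^2\lesssim n^{-1}.
\]

For the first term, note that $\Xi_i$ is a two-sample $U$-statistic given $(X_i,\gamma_i)$. By Lemma~\ref{lem:restrict}(a), its kernel has norm $O(h^{-2}|YY'|)$. Averaging over one measurement and integrating by parts in that time variable lets us use part (c) in place of (a). The one-variable projections of the kernel thus have norm $O(h^{-1}|Y|R)$, and its mean has norm $O(R^2)$. The Hoeffding decomposition gives
\[
\E\big(\|\Xi_i\|_{(-2,-2)}^2\mid\gamma_i\big)\lesssim(1+h^{-2}/N)^2\lesssim1 .
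\]
Hence the first term has second moment $O(n^{-1})$. The same conditional bound and the truncation of $\hat G_2^{-1}$ make the exceptional event negligible.

It follows that $\E\|\hat S-S\|_2^2\lesssim n^{-1}$. The theorem now follows from \eqref{eq:mean}, Weyl's inequality and Lemma~\ref{lem:perturb}.

\subsection{Proof of Theorem~\ref{thm:nonpositive}}

Put $\rho(r):=\int\chi_2(u,u+r)\dd u$. For a geodesic $g$ from $s$ to $t$, let $r_g$ be its length, and let $z_g$ and $z_g'$ be its initial and final unit velocities. Let $J_g$ be the Jacobian of geodesic polar coordinates about $s$ at its endpoint. Invariance of the Liouville measure and a change to polar coordinates give
\[
\mathfrak a(F)=\iint\sum_g\frac{\rho(r_g)}{2\pi V(\M)J_g}\Big\{F^2+(\nabla_sF\cdot z_g)^2+(\nabla_tF\cdot z_g')^2+\nabla_s\nabla_tF(z_g,z_g')^2\Big\}\dd V\dd V .
\]
By the Cartan--Hadamard theorem, $J_g>0$, and the geodesics from $s$ to $t$ correspond to the lifts of $t$ to the universal cover. Since $\rho$ has compact support in $(0,\ell)$, the sum is locally finite and its coefficients are smooth. The same change of variables gives the density bound in Assumption~\ref{ass:pair}. It remains to prove the lower bound on $\mathfrak a$.

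Suppose first that $\M$ has negative Euler characteristic. We use two facts about its universal cover. First, the cover is quasi-isometric to the hyperbolic plane and so contains no flat plane. Hence any two distinct points $\eta_+,\eta_-$ at infinity are joined by a geodesic (Bridson and Haefliger, 1999, Theorem II.9.33). Second, since $\M$ is compact, the deck group satisfies the duality condition (Eberlein, 1996, Section 1.9). That is, for the endpoints $\eta_\pm$ of any geodesic, there are deck transformations $\beta_k$ with $\beta_kx\to\eta_+$ and $\beta_k^{-1}x\to\eta_-$ for every $x$.

Fix lifts $\tilde s$ and $\tilde t$, and consider the geodesic from $\tilde s$ to $\beta_k\tilde t$. Its initial velocity converges to the direction from $\tilde s$ to $\eta_+$. Its final velocity, pulled back by $\beta_k$, converges to the negative of the direction from $\tilde t$ to $\eta_-$. The pairs $(z_g,z_g')$ are therefore dense in the product of the unit circles at $s$ and $t$. In particular, finitely many of the tensors $z_g\otimes z_g'$ span $T_s\M\otimes T_t\M$.

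This spanning property persists near $(s,t)$. By compactness, geodesics with lengths in a single interval $[r_0,r_1]\subset(0,\infty)$ suffice for all $(s,t)$. For $\ell>r_1$, choose $\chi_2$ with $\rho>0$ on $[r_0,r_1]$. The integrand is then a uniformly positive definite form, and $\mathfrak a(F)\gtrsim\|F\|_{(1,1)}^2$.

Otherwise, the Gauss--Bonnet theorem shows that $\M$ is flat. Lifting $F$ to a finite cover preserves $\mathfrak a(F)$ and multiplies its norms by a constant, so we may assume that $\M$ is a flat torus. Now $z_g=z_g'$, and any two points are joined by geodesics in three pairwise nonparallel directions. The same compactness argument gives
\[
\mathfrak a(F)\gtrsim\|F\|_2^2+\|\nabla_sF\|_2^2+\|\nabla_tF\|_2^2+\|{\rm sym}\,\nabla_s\nabla_tF\|_2^2,
\]
where ${\rm sym}$ denotes the symmetric part of a matrix. For frequency vectors $k$ and $k'$, we have $|{\rm sym}(k\otimes k')|^2\ge|k|^2|k'|^2/2$. Parseval's identity then gives $\mathfrak a(F)\gtrsim\|F\|_{(1,1)}^2$.

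The rates follow from Theorems~\ref{thm:upper}, \ref{thm:lower} and~\ref{thm:single}.

\subsection{Proof of the lower bounds in Theorem~\ref{thm:sphere}}

The bound for $\mu$ was proved under complete observation in the proof of Theorem~\ref{thm:lower}. Noisy discrete data can be generated from the exact values on a circle, so it suffices to treat the exact experiment.

Let $C_0:=\sum_k\nu_k^{-6}e_k\otimes e_k$. By the addition theorem, this is a $C^2$ kernel. Its leading eigenvalue is simple, with eigenfunction $e_1$, and its reproducing kernel space is $H^3(\mathbb S^2)$. Every $C^3$ function on a great circle extends to $H^3(\mathbb S^2)$. Its reproducing kernel norm for $(C_0)_\gamma$ is therefore bounded by a constant times its $C^3$ norm.

Let $\delta:=n^{-1/8}$. Take smooth $\eta_1,\eta_2\ge0$ that equal one within distance $1/10$ of $(1,0,0)$ and $(0,1,0)$, respectively, and vanish beyond distance $1/5$. Take a smooth $\psi\ge0$ supported in $[-1,1]$ with $\psi(0)=1$. For a large constant $K$, choose $J\asymp\delta^{-2}$ points $p_j$ within distance $1/20$ of $(0,0,1)$ and at mutual distances at least $K\delta$. Define
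\begin{gather*}
a_j(s):=\eta_1(s)\psi(s\cdot p_j/\delta),\qquad b_j(s):=\eta_2(s)\psi(s\cdot p_j/\delta),\\
C_\theta:=C_0+\delta^3\sum_j\big\{a_j\otimes a_j+b_j\otimes b_j+\theta_j(a_j\otimes b_j+b_j\otimes a_j)\big\}.
\end{gather*}
The functions $a_j$ and $b_j$ live on two separate pieces of a thin strip around the circle with pole $p_j$. Their integrals and squared $L^2$ norms are of order $\delta$.

Each point lies in $O(1/\delta)$ strips. Thus $C_\theta-C_0$ has bounded $C^2$ norm and supremum norm $O(\delta^2)$, and it is positive semidefinite for $\theta\in[-1,1]^J$. The centered Gaussian processes with these covariances therefore belong to $\mathcal P$.

The law of $X_\gamma$ depends on $\theta_j$ only if $\gamma$ meets the supports of both $a_j$ and $b_j$. The two meeting points span the plane of $\gamma$ and make an angle within $2/5$ of $\pi/2$. Hence the projection of $p_j$ onto that plane has length $O(\delta)$. This event has probability $O(\delta^2)$,, and for large $K$ it occurs for at most one $j$. The information matrix is thus diagonal.

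On that event, $u\mapsto\gamma(u)\cdot p_j/\delta$ is a sinusoid of bounded amplitude, so $(a_j)_\gamma$ and $(b_j)_\gamma$ have bounded $C^3$ norms. Let $\mathcal H$ be the reproducing kernel space of $(C_\theta)_\gamma$. Its norm is at most that of $(C_0)_\gamma$. Varying $\theta_j$ perturbs the covariance by an operator of rank two with range in $\mathcal H$. The model is therefore regular, and the information in $X_\gamma$ is
\[
\tfrac12\|(\partial_jC_\theta)_\gamma\|_{\mathcal H\otimes\mathcal H}^2\le2\delta^6\|(a_j)_\gamma\|_{\mathcal H}^2\|(b_j)_\gamma\|_{\mathcal H}^2\lesssim\delta^6 .
\]
It follows that $I_j\lesssim n\delta^8=1$. Since $\|\partial_jC_\theta\|_2^2\asymp\delta^8$, Lemma~\ref{lem:trees} gives $\mathcal R_C\gtrsim J\delta^8\asymp n^{-3/4}$.

Let $(\lambda,\phi)$ be the leading eigenpair of $C_\theta$. Lemma~\ref{lem:perturb} and the identity $\phi=C_\theta\phi/\lambda$ give $\|\phi-e_1\|_\infty\lesssim\delta^2$. Differentiating the eigenvalue equation gives $\partial_j\phi=H_\theta(\partial_jC_\theta)\phi$, where $H_\theta$ equals $(\lambda-C_\theta)^{-1}$ on $\phi^\perp$ and annihilates $\phi$. This operator is uniformly bounded and dominates $\lambda^{-1}(I-\phi\otimes\phi)$.

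Put $z_j:=a_j\langle b_j,e_1\rangle+b_j\langle a_j,e_1\rangle$, which does not depend on $\theta$. Then
\[
\|z_j\|_2^2\asymp\delta^3,\qquad\langle z_j,\phi\rangle^2\lesssim\delta^4,\qquad\|(\partial_jC_\theta)\phi-\delta^3z_j\|_2\lesssim\delta^5\|z_j\|_2 .
\]
Hence $\langle z_j,\partial_j\phi\rangle\gtrsim\delta^3\|z_j\|_2^2$ for every $\theta$, and so $\|\E\,\partial_j\phi\|_2^2\gtrsim\delta^9$. Lemma~\ref{lem:trees} gives $\mathcal R_\phi\gtrsim J\delta^9\asymp n^{-7/8}$.

\subsection{Lemmas for the upper bounds in Theorem~\ref{thm:sphere}}

Parametrize great circles by $u\in\mathbb R/2\pi\mathbb Z$, with a uniform starting point and direction. For $y=\sum_ky_ke^{\mathrm iku}$, put $|y|_r^2:=\sum_k(1+|k|)^{2r}|y_k|^2$, with inner product $(\cdot,\cdot)_r$. For functions of $(u,v)$, the same symbols denote this norm in $u$ combined with the normalized $L^2$ norm in $v$. Let $Q_M$ project onto the frequencies $|k|<M$ in $u$, so that $Q_0=0$. We write $\E_\gamma$ for the average over a fresh uniform circle.

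For a suitable constant $c_0$, the weight $\varsigma(u,v):=c_0|\sin(u-v)|$ satisfies
\begin{equation}\label{eq:pairs}
\langle F,F'\rangle=\E_\gamma(\varsigma F_\gamma,F'_\gamma)_0 .
\end{equation}
Indeed, both sides integrate $FF'$ against rotation-invariant measures under which the distance has the same distribution. Define
\[
\|F\|_\star^2:=\E_\gamma|F_\gamma|_{1/4}^2,
\]
so that $\|F\|_2\lesssim\|F\|_\star$. The range of $P_\omega\otimes P_{\omega'}$ is called the \emph{block} $(\omega,\omega')$, and $F_{\omega\omega'}:=P_\omega FP_{\omega'}$.

\begin{lemma}\label{lem:average}
If $x$ lies in the band $\omega$, then
\[
|x_\gamma|_0^2\lesssim\omega\|x\|_2^2,\qquad\E_\gamma|x_\gamma|_{-1/2}^2\lesssim\omega^{-1}\log(2\omega)\|x\|_2^2 .
\]
\end{lemma}

\begin{proof}
The first bound is Lemma~\ref{lem:restrict}(b). For the second, let $x_l$ be the component of $x$ of spherical harmonic degree $l$. The process $x_\gamma$ is stationary, with
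\[
\E_\gamma\{x_\gamma(0)x_\gamma(u)\}=(4\pi)^{-1}\sum_l\|x_l\|_2^2\,\mathsf P_l(\cos u),
\]
where $\mathsf P_l$ is the Legendre polynomial. Its generating function gives
\[
\mathsf P_l(\cos u)=\sum_{k=0}^l\beta_k\beta_{l-k}e^{\mathrm i(l-2k)u},\qquad\beta_k:=4^{-k}\binom{2k}k\le(k+1)^{-1/2}.
\]
The coefficients sum to one, and those with $|l-2k|\le l/2$ are $O(1/(l+1))$. Hence
\[
\sum_k\frac{\beta_k\beta_{l-k}}{1+|l-2k|}\lesssim\frac{\log(l+2)}{l+1},
\]
and the second bound follows because $l+1\asymp\omega$ in the band.
\end{proof}

\begin{lemma}\label{lem:offdiag}
Let $D$ be a $C^2$ kernel, let $F$ be a unit element of the block $(\omega,\omega')$, and let $M\ge1$. Then
\begin{equation}\label{eq:low}
|\E_\gamma(\varsigma Q_MD_\gamma,F_\gamma)_0|\lesssim M^{1/4}\{\omega'\omega^{-1}\log(2\omega)\}^{1/2}\|D\|_\star .
\end{equation}
If $\omega\ge\omega'$, then
\begin{equation}\label{eq:offdiag}
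\|D_{\omega\omega'}\|_2\lesssim(\omega'/\omega)^{1/4}\{\log(2\omega)\}^{1/2}\|D\|_\star .
\end{equation}
\end{lemma}

\begin{proof}
Apply the first bound of Lemma~\ref{lem:average} in the second variable, and then the second bound in the first variable. This gives
\[
\E_\gamma|F_\gamma|_{-1/2}^2\lesssim\omega'\int\E_\gamma|F(\cdot,t)_\gamma|_{-1/2}^2\dd V(t)\lesssim\omega'\omega^{-1}\log(2\omega).
\]
Multiplication by the Lipschitz function $\varsigma$ is bounded for $|\cdot|_0$ and $|\cdot|_1$, and hence for $|\cdot|_{1/2}$ by interpolation. Thus $|\varsigma Q_MD_\gamma|_{1/2}\lesssim M^{1/4}|D_\gamma|_{1/4}$, which proves \eqref{eq:low}.

By \eqref{eq:pairs}, $\E_\gamma|\varsigma F_\gamma|_0^2\lesssim1$, so that
\[
|\E_\gamma(\varsigma(I-Q_M)D_\gamma,F_\gamma)_0|\lesssim M^{-1/4}\|D\|_\star .
\]
Add this to \eqref{eq:low} with $M=\omega/\omega'$. By \eqref{eq:pairs}, the sum bounds $|\langle D,F\rangle|$, and \eqref{eq:offdiag} follows.
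\end{proof}

Let $\mathcal K$ be the set of symmetric positive semidefinite kernels with $C^2$ norm at most a fixed constant. We choose the constant so that $\mathcal K$ contains $C$ and $S$ for every law in $\mathcal P$.

\begin{lemma}\label{lem:trace}
Every $F\in\mathcal K$ satisfies $\|F_{\omega\omega'}\|_{\rm tr}\lesssim(\omega\omega')^{-1}$.
\end{lemma}

\begin{proof}
The heat kernel $p_\varepsilon$ is a probability density in each variable, so
\[
\sum_ke^{-\varepsilon(\nu_k^2-1)}\nu_k^2\langle Fe_k,e_k\rangle=\iint p_\varepsilon(s,t)\,(I-\Delta_s)F(s,t)\dd V(s)\dd V(t)\lesssim1 .
\]
All terms on the left are nonnegative. Letting $\varepsilon\to0$ gives $\|P_\omega F^{1/2}\|_2^2={\rm tr}(P_\omega FP_\omega)\lesssim\omega^{-2}$. Finally, $\|F_{\omega\omega'}\|_{\rm tr}\le\|P_\omega F^{1/2}\|_2\|F^{1/2}P_{\omega'}\|_2$.
\end{proof}

\subsection{Proof of the upper bounds in Theorem~\ref{thm:sphere}}

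Sampling $N\ge n^{1/2}$ points from each circle gives an estimator $\hat\mu$ that satisfies \eqref{eq:mean} with $h^4\asymp n^{-1}$. It remains to estimate $S$.

\medskip\noindent\emph{Covariance function.} Put $\Omega_i:=X_{i,\gamma_i}\otimes X_{i,\gamma_i}$. Let $\tilde S\in\mathcal K$ minimize
\[
\|F\|_\star^2-\frac2n\sum_{i=1}^n(\Omega_i,F_{\gamma_i})_{1/4}
\]
to within $1/n$. For measurability, we choose it from a countable dense subset of $\mathcal K$. With $D:=\tilde S-S$, comparison with the value at $S$ gives
\begin{equation}\label{eq:basic}
\|D\|_\star^2\le2Z(D)+\frac1n,\qquad Z(F):=\frac1n\sum_{i=1}^n(\Omega_i,F_{\gamma_i})_{1/4}-\E_\gamma(S_\gamma,F_\gamma)_{1/4}.
\end{equation}
Lemmas~\ref{lem:average} and~\ref{lem:trace} give $|(D_{\omega\omega'})_\gamma|_0\lesssim(\omega\omega')^{-1/2}$. The block expansion thus converges in $|\cdot|_0$, uniformly in $\gamma$. Its sum is $D_\gamma$, by \eqref{eq:pairs} and continuity in $\gamma$. Since $\Omega_i$ and $S_\gamma$ have finite norm $|\cdot|_{1/2}$, we obtain $Z(D)=\sum Z(D_{\omega\omega'})$.

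On the block $(\omega,\omega')$, the functional $Z$ is represented by a matrix $Z_{\omega\omega'}$. This matrix is a centered average of $n$ independent copies of $\alpha\otimes\alpha'$, where $\alpha$ and $\alpha'$ represent
\[
x\mapsto(X_\gamma,x_\gamma)_{1/4}\qquad\text{and}\qquad x\mapsto(X_\gamma,x_\gamma)_0
\]
on the two bands. Both functionals are bounded by a constant times $R|x_\gamma|_{-1/2}$. Here $R:=|X_\gamma|_1$ satisfies $\E(R^8\mid\gamma)\lesssim1$, by the argument of Lemma~\ref{lem:restrict}. Lemma~\ref{lem:average} gives $\|\alpha\|_2^2\lesssim\omega R^2$ and $\|\alpha'\|_2^2\lesssim\omega'R^2$, as well as
\[
\big\|\E(\|\alpha'\|_2^2\,\alpha\otimes\alpha)\big\|_\op\lesssim\frac{\omega'\log(2\omega)}\omega,\qquad
\big\|\E(\|\alpha\|_2^2\,\alpha'\otimes\alpha')\big\|_\op\lesssim\frac{\omega\log(2\omega')}{\omega'} .
\]
Also, $\E\max_iR_i^4\lesssim n^{1/2}$. For $\omega\ge\omega'$, a direct variance bound and (T2) therefore give
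\begin{equation}\label{eq:noise}
\E\|Z_{\omega\omega'}\|_2^2\lesssim\frac{\omega\omega'}n,\qquad
\E\|Z_{\omega\omega'}\|_\op\lesssim\log(2\omega)\Big\{\Big(\frac\omega{\omega'n}\Big)^{1/2}+\frac{(\omega\omega')^{1/2}}{n^{3/4}}\Big\}.
\end{equation}
The same bounds hold for $Z_{\omega'\omega}$. Since $D$ is symmetric, it suffices to sum over $\omega\ge\omega'$.

Put $\varpi:=\omega^{1/2}(\omega')^{3/2}$. For $t\ge1$, there are $O(\log(2t))$ pairs with $t\le\varpi<2t$, and each has $\log(2\omega)\lesssim\log(2t)$. We split the blocks at $\varpi=n^{1/4}$.

For $\varpi\le n^{1/4}$, use $|Z(D_{\omega\omega'})|\le\|Z_{\omega\omega'}\|_2\|D_{\omega\omega'}\|_2$. By \eqref{eq:offdiag}, \eqref{eq:noise} and Minkowski's inequality, these blocks contribute at most $\Theta_1\|D\|_\star$, where
\[
(\E\Theta_1^2)^{1/2}\lesssim\sum_{\varpi\le n^{1/4}}\Big\{\frac{\varpi\log(2\omega)}n\Big\}^{1/2}\lesssim n^{-3/8}(\log n)^{3/2}.
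\]
For $\varpi>n^{1/4}$, use $|Z(D_{\omega\omega'})|\le\|Z_{\omega\omega'}\|_\op\|D_{\omega\omega'}\|_{\rm tr}$. By Lemma~\ref{lem:trace} and \eqref{eq:noise}, these blocks contribute at most $\Theta_2$, where
\[
\E\Theta_2\lesssim\sum_{\varpi>n^{1/4}}\log(2\omega)\Big\{\frac1{\varpi\sqrt n}+\frac1{n^{3/4}\sqrt{\omega\omega'}}\Big\}\lesssim n^{-3/4}(\log n)^2 .
\]
Now \eqref{eq:basic} gives $\|D\|_\star^2\lesssim\Theta_1^2+\Theta_2+1/n$, so that
\begin{equation}\label{eq:star}
\E\|\tilde S-S\|_\star^2\lesssim n^{-3/4}(\log n)^3 .
\end{equation}
The estimator $\tilde S-\hat\mu\otimes\hat\mu$ thus attains the stated bound for $\mathcal R_C$.

\medskip\noindent\emph{Eigenfunction.} We use $\tilde S$ at low frequencies along the circles and the raw data at high frequencies. Set $M:=0$ for $\omega\le n^{1/8}$ and $M:=\omega n^{-1/8}$ otherwise. For $F$ in any block $(\omega,\omega')$, define
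\[
\langle\check S,F\rangle:=\E_\gamma(\varsigma Q_M\tilde S_\gamma,F_\gamma)_0+\frac1n\sum_{i=1}^n(\varsigma(I-Q_M)\Omega_i,F_{\gamma_i})_0 .
\]
By \eqref{eq:pairs}, the error $\langle\check S-S,F\rangle$ is the sum of $\E_\gamma(\varsigma Q_MD_\gamma,F_\gamma)_0$ and a centered average. The first part vanishes when $M=0$ and is bounded by \eqref{eq:low} otherwise. As functionals of $F$, the uncentered summands of the second part have norm $O(R_i^2\sqrt{\omega\omega'}/(1+M))$, by Lemma~\ref{lem:average}.

In $\|\cdot\|_{(0,-2)}^2$, the block $(\omega,\omega')$ has weight of order $(\omega')^{-4}$, so the sum over $\omega'$ converges. Using \eqref{eq:star}, we obtain
\begin{align*}
\E\|\check S-S\|_{(0,-2)}^2
&\lesssim\sum_{\omega\le n^{1/8}}\frac\omega n+\sum_{\omega>n^{1/8}}\Big\{\frac\omega{M^2n}+\frac{M^{1/2}\log(2\omega)}\omega\,\E\|D\|_\star^2\Big\}\\
&\lesssim n^{-7/8}(\log n)^4 .
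\end{align*}

Let $\check C\in\mathcal K$ be nearest to $\check S-\hat\mu\otimes\hat\mu$ in $\|\cdot\|_{(0,-2)}$, to within $1/n$. Put $\varepsilon:=\|\check C-C\|_{(0,-2)}$. Since $C\in\mathcal K$, the triangle inequality gives $\E\varepsilon^2\lesssim n^{-7/8}(\log n)^4$. Both $\|\check C-C\|_{(0,2)}$ and $\|\phi_1\|_{(2)}=\|C\phi_1\|_{(2)}/\lambda_1$ are bounded. Therefore
\[
\|\check C-C\|_2^2\le\varepsilon\|\check C-C\|_{(0,2)}\lesssim\varepsilon,\qquad\|(\check C-C)\phi_1\|_2\le\varepsilon\|\phi_1\|_{(2)}\lesssim\varepsilon .
\]
If $\varepsilon$ is below a small constant, Lemma~\ref{lem:perturb} shows that the leading eigenfunction of $\check C$ is within $O(\varepsilon)$ of $\phi_1$, up to sign. Otherwise this holds trivially, since both are unit functions. Hence $\mathcal R_\phi\lesssim n^{-7/8}(\log n)^4$, which completes the proof.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
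\item Angelaki, D. E., Ng, J., Abrego, A. M., Cham, H. X., Asprodini, E. K., Dickman, J. D. and Laurens, J. (2020). A gravity-based three-dimensional compass in the mouse brain. {\it Nature Communications}, \textbf{11}, 1855.
\item Bridson, M. R. and Haefliger, A. (1999). {\it Metric Spaces of Non-Positive Curvature}. Springer.
\item Cai, T. T. and Yuan, M. (2011). Optimal estimation of the mean function based on discretely sampled functional data: Phase transition. {\it Annals of Statistics}, \textbf{39}, 2330--2355.
\item Caponera, A., Fageot, J., Simeoni, M. and Panaretos, V. M. (2022). Functional estimation of anisotropic covariance and autocovariance operators on the sphere. {\it Electronic Journal of Statistics}, \textbf{16}, 5080--5148.
\item Descary, M.-H. and Panaretos, V. M. (2019). Recovering covariance from functional fragments. {\it Biometrika}, \textbf{106}, 145--160.
\item Eberlein, P. (1996). {\it Geometry of Nonpositively Curved Manifolds}. University of Chicago Press.
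\item Gilbarg, D. and Trudinger, N. S. (2001). {\it Elliptic Partial Differential Equations of Second Order}. Springer.
\item Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: A Bayesian Cram\'er--Rao bound. {\it Bernoulli}, \textbf{1}, 59--79.
\item Golse, F., Lions, P.-L., Perthame, B. and Sentis, R. (1988). Regularity of the moments of the solution of a transport equation. {\it Journal of Functional Analysis}, \textbf{76}, 110--125.
\item Hall, P., M\"uller, H.-G. and Wang, J.-L. (2006). Properties of principal component methods for functional and longitudinal data analysis. {\it Annals of Statistics}, \textbf{34}, 1493--1517.
\item Im, C. J. and Jeon, J. M. (2026). Functional principal component analysis for manifold-indexed data. arXiv:2606.31465.
\item Katsevich, E., Katsevich, A. and Singer, A. (2015). Covariance matrix estimation for the cryo-EM heterogeneity problem. {\it SIAM Journal on Imaging Sciences}, \textbf{8}, 126--185.
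\item Koltchinskii, V. and Rangel, P. (2013). Low rank estimation of smooth kernels on graphs. {\it Annals of Statistics}, \textbf{41}, 604--640.
\item Kraus, D. (2015). Components and completion of partially observed functional data. {\it Journal of the Royal Statistical Society Series B}, \textbf{77}, 777--801.
\item Li, Y. and Hsing, T. (2010). Uniform convergence rates for nonparametric regression and principal component analysis in functional/longitudinal data. {\it Annals of Statistics}, \textbf{38}, 3321--3351.
\item Sandwell, D. T. and Smith, W. H. F. (1997). Marine gravity anomaly from Geosat and ERS 1 satellite altimetry. {\it Journal of Geophysical Research}, \textbf{102}, 10039--10054.
\item Taylor, M. E. (1981). {\it Pseudodifferential Operators}. Princeton University Press.
\item Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. {\it Foundations of Computational Mathematics}, \textbf{12}, 389--434.
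\item Tropp, J. A. (2016). The expected norm of a sum of independent random matrices: An elementary approach. In {\it High Dimensional Probability VII}, 173--202. Birkh\"auser.
\item Wang, N. (2003). Marginal nonparametric kernel regression accounting for within-subject correlation. {\it Biometrika}, \textbf{90}, 43--52.
\item Yan, S. and Yao, F. (2026). Functional principal component analysis: Minimax optimality from sparse to dense designs and beyond. arXiv:2611.24228.
\item Yao, F., M\"uller, H.-G. and Wang, J.-L. (2005). Functional data analysis for sparse longitudinal data. {\it Journal of the American Statistical Association}, \textbf{100}, 577--590.
\item Zhang, X. and Wang, J.-L. (2016). From sparse to dense functional data and beyond. {\it Annals of Statistics}, \textbf{44}, 2281--2321.
\end{list}

\end{document}
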